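# Listing All Optimal Monotone Relabelings with Constant Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data set that violates a monotonicity constraint can usually be repaired at minimum loss in many ways. For convex loss functions, Feelders computed the interval of optimal labels of each point, and obtained all optimal relabelings by generating and testing candidates. We show that, after a maximum flow computation and linear additional work, all optimal relabelings can be listed with constant worst-case delay in nearly linear space, for an arbitrary loss function. Each relabeling follows from the previous one by at most two elementary changes, and two is best possible. The main step is an algorithm that lists the lower sets of any directed acyclic graph of size $M$ with $O(M)$ preprocessing, $O(1)$ delay and $O(M\log^3M)$ space, changing at most two elements per step. The best previous constant-time algorithm, due to Brenner and Fink, changes up to three.**

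## I. Introduction

Domain knowledge often tells us in which direction an attribute influences an ordinal class. A higher income, for instance, should not lower a credit rating. Observed labels tend to violate such constraints, and a common remedy is to replace them by monotone labels at minimum loss. The optimum is rarely unique, and the choice among the optima can noticeably affect a classifier trained on the result [5]. One would therefore like to inspect all of them.

For $k$ classes and convex loss, Feelders [5] finds one optimum with $k-1$ maximum flows, and extends the method to find the interval of optimal labels of every point. All optima are then obtained by generating the monotone labelings within these intervals and discarding the suboptimal ones. The waste can be exponential. For example, $t$ mutually incomparable violating pairs with two classes give $3^t$ candidates and $2^t$ optima. Stegeman and Feelders [19] later described the structure of the set of optima, which makes it possible to avoid this waste.

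Listing the optima amounts to listing the lower sets of a partial order. Pruesse and Ruskey [15] showed in 1993 that this can be done by changing at most two elements per step, in linear time per step. Brenner and Fink [2] recently achieved constant time per step, with up to three changes.

In this paper we obtain constant worst-case delay and two changes simultaneously. Moreover, the order may be given by an arbitrary acyclic graph, the preprocessing is linear in the size of that graph, and the space is nearly linear. This matters for relabeling, where the graph comes from a residual network and is neither transitively closed nor transitively reduced. As a consequence, for polynomially bounded integer losses, all $R$ optimal relabelings of $n$ points with $m$ order constraints can be listed in time
$$(k(n+m))^{1+o(1)}+O(R).$$

Section II fixes notation. Section III gives a listing algorithm with constant amortized time, and section IV bounds the delay and the space. In section V we apply the result to relabeling. Section VI discusses earlier work, and section VII concludes.

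## II. Preliminaries

Let $\mathbf{x}_1,\dots,\mathbf{x}_n$ be the distinct attribute vectors of a data set. Their order is given as the reachability relation of an acyclic graph with $m$ arcs. A *monotone classification* is a vector $c\in\{1,\dots,k\}^n$ with $c_i\le c_j$ for every arc $(i,j)$. Let $f_i(\ell)$ be the loss of assigning label $\ell$ to the observations at $\mathbf{x}_i$. An *optimal relabeling* is a monotone classification that minimizes $\sum_i f_i(c_i)$. Put
$$w_i(\ell)=f_i(\ell+1)-f_i(\ell).$$
The loss is *convex* if every $w_i$ is nondecreasing.

All algorithms are deterministic and run on a random access machine with words of logarithmic length. Space is counted in words. A listing algorithm writes down its first set, and reports every later set by its *change*, the symmetric difference with the previous set. The *delay* is the maximum time between consecutive reports, or between the last report and termination.

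In sections III and IV, $G$ is a directed acyclic graph on $P=\{1,\dots,s\}$, and $M$ bounds its number of vertices plus arcs. We write $u\preceq v$ if $v$ is reachable from $u$, and $u\parallel v$ if $u$ and $v$ are incomparable. After $O(M)$ work we may assume that there are no parallel arcs, and that $u\prec v$ implies $u<v$. The notation $\min Q$ refers to this numbering, so $\min Q$ is a minimal element of $Q$.

Every $Q\subseteq P$ carries the induced order. A set $L\subseteq Q$ is a *lower set* of $Q$ if $v\in L$, $u\in Q$ and $u\preceq v$ imply $u\in L$. We use three parameters:

- $\lambda(Q)$ is the number of lower sets of $Q$;
- $q(Q)$ is the number of unordered incomparable pairs in $Q$;
- $\omega(Q)$ is the *width* of $Q$, the size of a largest antichain.

Lower sets correspond to antichains through their maximal elements. Hence $\lambda$ is monotone under inclusion, and
$$\lambda(Q)\ge 1+|Q|+q(Q),\qquad \lambda(Q)\ge 2^{\omega(Q)}.\tag{1}$$

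The *diagram* of $Q$ is the graph of its cover relations. Every subproblem $Q$ below contains, with any two elements, all elements between them. Its order is therefore represented by the subgraph of $G$ induced by $Q$, and its diagram is an induced subgraph of the diagram of $P$.

**Proposition 1.** *The diagram of $Q$ has at most $|Q|+2q(Q)$ arcs, and so has size $O(\lambda(Q))$.*

*Proof:* Let $d^+$ and $d^-$ denote out-degree and in-degree in the diagram. Let $e(v)$ be one plus the number of elements of $Q$ incomparable with $v$. For an arc $(u,v)$, the upper covers of $u$ form an antichain containing $v$, so $e(v)\ge d^+(u)$. Likewise $e(u)\ge d^-(v)$. Therefore
$$\frac{e(u)}{d^+(u)}+\frac{e(v)}{d^-(v)}\ge\frac{d^-(v)}{d^+(u)}+\frac{d^+(u)}{d^-(v)}\ge2 .$$
The sum of the left side over all arcs is at most $2\sum_v e(v)=2(|Q|+2q(Q))$. □

## III. A New Listing Algorithm

Let $a$ be a minimal element of $Q$, called the *pivot*, and put
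$$Q^0=\{v\in Q: v\parallel a\},\qquad Q^1=Q\setminus\{a\}.$$
The lower sets of $Q$ that avoid $a$ are the lower sets of $Q^0$. The others are the lower sets of $Q^1$ with $a$ added. Thus $\lambda(Q)=\lambda(Q^0)+\lambda(Q^1)$. Since $Q^0\subseteq Q^1$, and $a$ extends every antichain of $Q^0$, we have
$$\lambda(Q^0)\le\lambda(Q)/2\le\lambda(Q^1),\qquad \omega(Q^0)\le\omega(Q)-1\le\omega(Q^1).\tag{2}$$

A *tour* of $(Q,a)$ is a list of all lower sets of $Q$, without repetition, that starts at $\varnothing$, ends at $\{a\}$, and has changes of size at most two. If $Q$ is empty, its tour is the single entry $\varnothing$ and the pivot is ignored.

The *next pivot* is $b=\min Q^0$ if $Q^0\neq\varnothing$, and otherwise $b=\min Q^1$, if that exists. The following is a form of the construction of Pruesse and Ruskey [15].

**Proposition 2.** *A tour of $(Q^0,b)$, followed by a reversed tour of $(Q^1,b)$ with $a$ added to every entry, is a tour of $(Q,a)$.*

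*Proof:* Suppose $Q^0\ne\varnothing$. Since $Q^0$ is a lower set of $Q^1$, the element $b$ is minimal in both. The two lists are joined by the step from $\{b\}$ to $\{a,b\}$. If $Q^0=\varnothing$, they are joined by the step from $\varnothing$ to $\{a,b\}$, or to $\{a\}$ when $Q^1$ is empty as well. In all cases the last entry is $\{a\}$. □

Passing repeatedly from $(Q,a)$ to $(Q^1,b)$ gives a sequence of pivots $a=a_1,a_2,\dots,a_{|Q|}$, which we call the *spine*. Its *side sets* are
$$Q_j=\{a_i: i>j,\ a_i\parallel a_j\}.$$
They satisfy
$$\lambda(Q)=1+\sum_j\lambda(Q_j),\qquad \sum_j|Q_j|=q(Q).\tag{3}$$
Let $\Gamma_j$ be the sequence of changes of any tour of $(Q_j,a_{j+1})$. Let $\delta_j=\{a_j,a_{j+1}\}$ if $Q_j=\varnothing$ and $j<|Q|$, and let $\delta_j=\{a_j\}$ otherwise. By Proposition 2, the changes
$$\Gamma_1,\delta_1,\Gamma_3,\delta_3,\ \dots\ ,\delta_4,\Gamma_4^{\rm rev},\delta_2,\Gamma_2^{\rm rev}\tag{4}$$
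describe a tour of $(Q,a)$. The odd indices appear in increasing order, followed by the even indices in decreasing order.

To find the side sets we use the *first-fit* partition into chains. Take the elements in increasing order, or in decreasing order. Put each element $v$ on the first chain whose most recent element is comparable with $v$, and open a new chain if there is none. Let $\kappa(v)$ be the index of that chain.

On every chain of smaller index, the procedure has found an element incomparable with $v$, which we call a *witness*. Hence first-fit makes at most $|Q|+q(Q)$ comparisons, and its number $t$ of chains satisfies
$$t(t-1)/2\le q(Q).\tag{5}$$
We also use that the elements of a chain that are incomparable with a given element are consecutive on that chain.

**Proposition 3.** *Suppose that $Q$ is given as a sorted list, and that comparability in $Q$ can be tested in constant time. Then the changes of a tour of $(Q,\min Q)$ can be produced, in either direction, in time $O(\lambda(Q))$.*

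*Proof:* Run first-fit. For each $v$ and each chain of index below $\kappa(v)$, scan from the witness in both directions as long as the elements are incomparable with $v$. This finds every incomparable pair once. A bucket sort then gives, for every element, the sorted list of elements incomparable with it.

Now build the spine, keeping the unused elements in a sorted doubly linked list. The side set $Q_j$ consists of the unused elements on the list of $a_j$. The pivot $a_{j+1}$ is the first of these, or the first unused element if $Q_j$ is empty. Finally, follow (4) or its reverse, with one recursive call for every side set. A nonempty side set is sorted and has its first element as pivot, as the recursion requires.

Apart from recursion, the call takes time $O(1+|Q|+q(Q))$. By (3) it has $|Q|$ children and $q(Q)$ grandchildren, and there are $\lambda(Q)$ calls altogether. Charge the cost of each call to the call itself, its children and its grandchildren. Every call is then charged $O(1)$. □

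We cannot afford to compute the transitive closure of $G$ in advance. Instead we compute it while listing. Put
$$S_j=\{j,\dots,s\},\qquad P_j=\{v>j: v\parallel j\},$$
with $S_{s+1}=\varnothing$. Splitting $S_j$ at the pivot $j$ gives $S_j^0=P_j$ and $S_j^1=S_{j+1}$. Thus
$$\lambda(S_j)=1+\sum_{i\ge j}\lambda(P_i)\le2\lambda(S_{j+1}).\tag{6}$$

**Proposition 4.** *The elements $j=s,s-1,\dots,1$ can be processed in turn so that, once $j$ has been processed, we have the sorted list $P_j$ and a constant-time comparability test on $S_j$. The total time up to that moment is $O(M+\lambda(S_j))$.*

*Proof:* Call the lowest-numbered out-neighbour of a vertex its *parent*. All parents, and all lists of children, are found in time $O(M)$. The children of a vertex $z$ form an antichain. Indeed, if $i\prec i'$ were two of them, then $i$ would have an out-neighbour numbered at most $i'<z$.

Processing $j$ takes three steps. We describe the last two first, assuming that $P_j$ is known.

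*Step 2: extend the test.* We maintain the first-fit partition of $S_j$, built in decreasing order. After marking $P_j$, we find $\kappa(j)\le|P_j|+1$ in time $O(1+|P_j|)$.

Each element $v$ has an array with an entry for every chain of index below $\kappa(v)$. The entry holds the smallest and the largest element of that chain that are incomparable with $v$. For every $v\in P_j$ we have $\kappa(v)\ne\kappa(j)$, and we update one entry, in the array of whichever of $v$ and $j$ has the larger chain index.

Elements of the same chain are comparable. If $\kappa(u)<\kappa(v)$, then $u\parallel v$ exactly when $u$ lies in the range that $v$ stores for chain $\kappa(u)$. This is the required test.

*Step 3: prepare for the children of $j$.* Compute and store a separate first-fit partition of $P_j$, with each chain in an array. Record the position of every element in the sorted list $P_j$. For each child of $j$, retain only its out-neighbours in $P_j$, and of those only the lowest on each chain. With the chain indices written in a scratch array, this step takes time $O(\lambda(P_j))$ plus the out-degrees of the children.

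*Step 1: compute $P_j$.* If $j$ has no parent, then $P_j=S_{j+1}$. Otherwise let $z$ be its parent. Then
$$P_j=\{j+1,\dots,z-1\}\cup\{v\in P_z: j\not\prec v\}.$$
If $v\in P_z$ and $j\prec v$, then $u\preceq v$ for some out-neighbour $u$ of $j$. We have $u\ge z$ and $z\not\preceq u$, so $u\in P_z$. Hence an element $v\in P_z$ is above $j$ exactly when $u\preceq v$ for one of the out-neighbours $u$ retained when $z$ was processed.

Write $\Lambda=\lambda(P_z)$. By (1) and (5), the stored partition of $P_z$ has $t=O(\sqrt\Lambda)$ chains, and $\omega(P_z)\le\log_2\Lambda$. Sort the at most $t$ retained out-neighbours. Scan them in increasing order, and keep those that are not above one already kept. The kept elements form an antichain, so there are at most $\log_2\Lambda$ of them. We can now decide $j\prec v$, for $v\in P_z$, with at most $\log_2\Lambda$ comparisons.

On each chain of $P_z$ the elements not above $j$ form an initial segment, which we locate by binary search. We sort the union of these segments by position in $P_z$, using two radix passes with $\lceil\sqrt{|P_z|}\rceil$ buckets. Step 1 thus takes time
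$$O(1+|P_j|+\sqrt\Lambda\log^2\Lambda)=O(|P_j|+\Lambda^{2/3}).$$

It remains to add up the costs. By (6), everything except the terms $\Lambda^{2/3}$ sums to $O(M+\lambda(S_j))$. Let $r_z$ be the number of children of $z$ in $S_j$. The remaining terms sum to
$$\sum_{z>j}r_z\lambda(P_z)^{2/3}\le\sum_{z>j}\bigl(r_z^3+\lambda(P_z)\bigr).$$
The sets of children are disjoint antichains, so $\sum_z(2^{r_z}-1)\le\lambda(S_j)$. Since $r^3=O(2^r-1)$ for integers $r\ge0$, the sum is $O(\lambda(S_j))$. □

**Proposition 5.** *Given the diagram of $Q$ and any minimal element $a$, the changes of a tour of $(Q,a)$ can be produced, in either direction, in time $O(\lambda(Q))$.*

*Proof:* Renumber $Q$ topologically with $a$ first, and apply Propositions 1, 4 and 3. □

Algorithm 1 combines Propositions 3 and 4.

**Algorithm 1** LowerSets($G$)

```
1:  output P
2:  for j = s downto 1 do
3:      process j                                  (Proposition 4)
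4:      if P_j = ∅ then
5:          emit the change {j}
6:      else
7:          b ← min P_j
8:          emit the change {j, b}
9:          emit a reversed tour of (P_j, b)       (Proposition 3)
10:     end if
11: end for
```

Iteration $j$ starts from $\{1,\dots,j\}$ and ends at $\{1,\dots,j-1\}$. It lists exactly the lower sets whose first missing element is $j$. So every lower set is listed once, and all changes have size at most two.

If the $r$th change is emitted in iteration $j$, then $r\ge\lambda(S_{j+1})\ge\lambda(S_j)/2$. By Propositions 3 and 4 and by (6), it follows that
$$\text{the $r$th change is emitted within time }O(M+r).\tag{7}$$

To illustrate, take the diamond with arcs $1\to2$, $1\to3$, $2\to4$ and $3\to4$. Here $P_2=\{3\}$ and the other $P_j$ are empty. The algorithm lists
$$\{1,2,3,4\},\ \{1,2,3\},\ \{1,2\},\ \{1,3\},\ \{1\},\ \varnothing .$$
Four of these sets have even size and two have odd size. They therefore cannot be listed by changing one element at a time.

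## IV. Bounding the Delay and the Space

Algorithm 1 may pause for a long time between changes, and it stores all incomparable pairs. In this section we remove both drawbacks. We may assume $M\ge2^{10}$. Put
$$W=\lceil3\log_2M\rceil,\qquad T=MW^2,\qquad B=MW^3.$$
Then $2^W\ge M^3\ge4B$ and $MT=O(2^W)$.

We call a computation *smooth* if every contiguous stretch of it in which $r$ changes are emitted takes time $O(r+B)$. We first construct a smooth algorithm, and then pass its output through a queue.

The recursion of section III defines an ordered binary *splitting tree* with root $S_1$. A nonempty node $Q$ has the *0-child* $Q^0$ and the *1-child* $Q^1$. There are two kinds of node.

- A *suffix node* $S_j$ has pivot $j$. Its first child is the suffix node $S_{j+1}$. Its second child is the tour node $P_j$, with pivot $\min P_j$ and reversed direction.
- A *tour node* has a pivot and a direction. Both children are tour nodes and receive the next pivot. The 0-child comes first if the direction is forward, and last otherwise. In both cases the first child is forward and the second is reversed.

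Every node stands for a contiguous part of the list. The change between the parts of its two children is given by Algorithm 1 or by Proposition 2. For a tour node we may use *any* tour with the prescribed pivot and direction, since all of them have the same endpoints.

A downward path is specified by at most $s$ bits. It can be *traced* in time $O(M\log M)$ by keeping the minimal elements in a heap, and deleting either the pivot or its whole upset at each step. Tracing yields the pivots, directions and joining changes along the path. It also yields the moment at which each element is deleted.

We use three standard tools.

*(a) Chain partitions* [6], [12]. A subset $Z$ of width at most $W+1$ can be partitioned into $O(W^2)$ chains in time $O(T)$. Repeatedly take a directed path with the most uncovered elements of $Z$, found in time $O(M)$ by dynamic programming. By Dilworth's theorem it contains at least a fraction $1/(W+1)$ of them. So $O(W\log M)$ rounds suffice.

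*(b) Width tests.* The width $\omega$ of an acyclic graph of size $M$ can be computed in time $O(\omega M\log M)$ [12]. Running this algorithm with a time limit decides whether $\omega(Q)\le W$ in time and space $O(T)$.

*(c) Diagrams* (cf. [17]). Given a partition of a subproblem into $t$ chains, its diagram can be computed in time $O(tM)$ and space $O(M)$. For each chain, one pass computes the lowest element of the chain strictly above each vertex. An arc $(u,v)$ with $v$ on the chain is redundant exactly when the lowest of these values over the out-neighbours of $u$ is at or below $v$.

The next proposition stores all narrow subproblems along a path in little space, even when their total size is large.

**Proposition 6.** *Consider a downward path that starts at a node whose diagram is given. Let $Z$ be a set of pivots $z$ at which the path moves to the 1-child, and at which the 0-child $Q(z)$ has width at most $W$. The diagrams of the sets $Q(z)$, $z\in Z$, can be delivered one by one, in path order or in reverse order. This takes space $O(T)$, and time $O(\lambda(Q(z)))$ for each diagram plus $O(T)$ in total.*

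*Proof:* Let $z$ be the member of an antichain of $Z$ that comes first on the path. All other members lie in $Q(z)$. So $\omega(Z)\le W+1$, and (a) partitions $Z$ into $O(W^2)$ chains.

Consider one chain $z_1\prec\dots\prec z_d$. Since a pivot is minimal in its node, these elements occur on the path in this order. Let $\alpha(v)$ be the largest $i$ with $z_i\preceq v$. Let $\beta(v)$ be the largest $i$ such that $v$ belongs to the node of the path with pivot $z_i$. Either value is $0$ if there is no such $i$. After tracing the path, we compute both for all $v$ in time $O(M)$. The nodes of the path are nested, so
$$v\in Q(z_i)\iff\alpha(v)<i\le\beta(v).$$
An arc belongs to the diagram of $Q(z_i)$ when both its ends do. This too holds for an interval of indices.

Bucket the vertices and arcs by the endpoints of their intervals. As $i$ increases, or decreases, keep the current vertices and arcs in doubly linked lists. Each is inserted and deleted at most once, so this costs $O(M)$ per chain and $O(T)$ for all chains together. To deliver a diagram we copy the lists of the appropriate chain. By Proposition 1 that takes time $O(\lambda(Q(z)))$. □

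**Proposition 7.** *Given the diagram of a tour node $Q$ with $\omega(Q)\le W$, a tour with the prescribed pivot and direction can be emitted smoothly, in time $O(\lambda(Q))$ and space $O(B)$.*

*Proof:* Let $C_0\lambda(Q)$ be the time bound of Proposition 5. Run that algorithm for at most $C_0T$ steps, and store its changes. If it finishes, emit them.

Otherwise the call *fails*, and we know that $\lambda(Q)>T$. Discard the attempt, trace the spine, and follow (4) or its reverse with a recursive call for each side set. The diagrams of the side sets are supplied by Proposition 6, applied once to the odd pivots and once to the even pivots. We count the copying of the diagram of $Q_j$, and the change $\delta_j$, as part of the call on $Q_j$. That call then emits exactly $\lambda(Q_j)$ changes.

Apart from recursion, every call uses time and space $O(T)$. By (2) the width drops at every level, so at most $W+1$ calls are active at once. This gives the space bound.

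We claim that a failing call on $Q$ leads to at most $2\lambda(Q)/T-1$ failing calls, itself included. We use induction.

- If no child fails, the claim follows from $\lambda(Q)>T$.
- If exactly one child $Q_j$ fails, the number is at most $2\lambda(Q_j)/T$. By (2) this is at most $\lambda(Q)/T\le2\lambda(Q)/T-1$.
- If at least two children fail, the claim follows by adding their bounds and using (3).

The failing calls therefore cost $O(\lambda(Q))$. Every other call, on a set $Q'$ say, costs $O(\lambda(Q'))$. By (3) these costs also sum to $O(\lambda(Q))$.

Finally, consider any stretch of the computation. At most $2(W+1)$ calls are active at its two ends, and their own work is $O(WT)=O(B)$. The rest of the stretch consists of disjoint complete calls. Each of these takes time proportional to the number of changes it emits. □

We can now treat arbitrary width. The idea is that a subproblem of width $W$ has so many lower sets that the next such subproblem can be located while they are being listed.

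**Proposition 8.** *The lower sets of $P$ can be listed from $P$ to $\varnothing$, with changes of size at most two, by a smooth computation that satisfies (7) and uses space $O(B)$.*

*Proof:* Call a node *wide* if its width exceeds $W$. A *piece* is a node that is not wide, and that is the root or has a wide parent. The pieces partition the list. The first piece is $S_h$, where $h$ is the smallest index with $\omega(S_h)\le W$.

A piece is *heavy* if it is a 1-child. By (2) a heavy piece has width exactly $W$, so it has at least $2^W$ lower sets. If $h>1$, then $S_h$ is heavy. Following 1-children from a wide node always leads to a heavy piece. This gives the following criterion.

(∗) *The subtree at a child of a wide node contains a heavy piece if and only if that child is wide or is a 1-child.*

The computation has three stages.

*Stage 1.* Run Algorithm 1 to the end of the first iteration $g$ with $\lambda(S_g)\ge B$. If there is none, the whole list is finished in time and space $O(B)$, and we are done. Otherwise $\lambda(S_g)<2B$ by (6), so this stage takes time and space $O(B)$. Since $2B<2^W$, (1) gives $g\ge h$.

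*Stage 2.* Find $h$ by binary search with (b), and compute the diagram of $S_h$ with (a) and (c). This takes time $O(B)$. Complete the first piece by listing the tour nodes $P_{g-1},\dots,P_h$. Their diagrams come from Proposition 6, applied to the path $S_h,\dots,S_g$, and their tours from Proposition 7. If $h=1$ the list is complete. Otherwise this stage emits at least $2^W-2B\ge2^{W-1}$ changes.

*Stage 3.* Suppose that a heavy piece $K$ has just been finished. Assume for now that we know the diagram of $P$, and the path from the root to the next heavy piece $K'$.

The part of the list between $K$ and $K'$ consists of subtrees that hang off the two paths below the lowest common ancestor of $K$ and $K'$. Those off the path to $K$ are visited from the bottom up, and then those off the path to $K'$ from the top down. Each has a wide parent and contains no heavy piece. By (∗), each is rooted at a 0-child of width at most $W$.

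We trace both paths from the root and apply Proposition 6 to each. We list the hanging nodes by Proposition 7, and insert the joining changes. Then we extract the diagram of $K'$ and list $K'$ by Proposition 7. After the last heavy piece we proceed in the same way, with only the path from the root to $K$.

*Background work.* To find $K'$, walk up from $K$ until there is a later sibling whose subtree contains a heavy piece. If there is none, $K$ is the last heavy piece. Otherwise walk down from that sibling, always to the first child whose subtree contains a heavy piece, until the node is no longer wide.

This inspects $O(M)$ nodes. Each is traced from the root in $G$, and tested by (∗) and (b). The search thus takes time $O(MT)=O(2^W)$ and space $O(T)$. We perform a constant number of its steps with every change emitted for $K$, or with every change of stage 2 if $K=S_h$. For a large enough constant, the search finishes before its result is needed.

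During stage 2 we compute the diagram of $P$ in the same manner. By (c), with singleton chains, that takes time $O(M^2)$ and space $O(M)$.

*Bounds.* At any moment we hold one run of Proposition 7 and a constant number of other structures of size $O(B)$. So the space is $O(B)$.

Consider a stretch with $r$ changes. Stage 1 and the overhead of stage 2 contribute $O(B)$, and the background work contributes $O(r+1)$. The runs of Proposition 7, each taken with its joining change and the copying of its diagram, contribute $O(r+B)$, because at most two of them are incomplete. The remaining work is $O(T)$ for the gap that follows each heavy piece. Consecutive gaps are separated by at least $T$ changes, so the stretch meets at most $2+r/T$ of them. Hence the computation is smooth.

Property (7) holds in stage 1 by section III. Afterwards $r\ge B$, and (7) follows from smoothness. □

**Theorem 1.** *Let $G$ be a directed acyclic graph with $M$ vertices and arcs in total. After $O(M)$ preprocessing, its lower sets can be listed, each exactly once, with $O(1)$ worst-case delay and in space $O(M\log^3M)$. The list runs from the full set to the empty set, and consecutive sets differ in at most two elements.*

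*Proof:* Take the computation of Proposition 8, and let it emit an end marker after the last change. Let $\tau_r$ be the time at which it emits its $r$th item. There is an integer constant $C$ such that
$$\tau_r\le C(M+r),\qquad \tau_{r'}-\tau_r\le C(r'-r+B)\quad\text{for }r'>r.$$

We pass the items through a queue of capacity $B+1$, and work in rounds. The computation is given $C(M+1)$ steps in round 1, and $C$ steps in every later round. It is suspended for the rest of a round as soon as the queue is full. At the end of each round we remove one item and report it. Round 1 is the preprocessing, and every later round takes constant time.

We show by induction that item $r$ has been emitted by the end of round $r$. If there has been no suspension, this follows from the first inequality. Otherwise let the last suspension be in round $r_0\le r$. It occurred just as item $(r_0-1)+(B+1)=r_0+B$ was emitted. If $r\le r_0+B$ we are done. If not, the computation has since been given $C(r-r_0)$ steps. By the second inequality this is at least $\tau_r-\tau_{r_0+B}$. □

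## V. Computation of All Optimal Solutions

We return to relabeling. Encode a classification $c$ by
$$E(c)=\{(i,\ell): c_i\le\ell<k\}.$$
Form a graph on the pairs $(i,\ell)$ with $1\le\ell<k$. It has the arcs $(i,\ell)\to(i,\ell+1)$, and the arcs $(j,\ell)\to(i,\ell)$ for every order arc $(i,j)$. Call a set *closed* if no arc leaves it. The closed sets are exactly the sets $E(c)$ with $c$ monotone. Moreover,
$$\sum_if_i(c_i)=\sum_if_i(k)-\sum_{(i,\ell)\in E(c)}w_i(\ell).$$
So the optimal relabelings correspond to the closed sets of maximum weight, whether or not the loss is convex.

Give all these arcs infinite capacity. Add an arc from a source to each pair of positive weight, and an arc from each pair of negative weight to a sink, with the absolute weight as capacity. We call the result the *relabeling network*. Its size is $O(k(n+m))$.

Picard [13] showed that the maximum weight closed sets, with the source added, are the source sides of the minimum cuts. Picard and Queyranne [14] showed that, for any maximum flow, these are the closed sets of the residual graph that contain the source and not the sink.

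Call a pair *free* if, in the residual graph, it is not reachable from the source and does not reach the sink. A *block* is a strongly connected component of free pairs. Contract the blocks, and reverse the residual arcs between them. This takes linear time and gives an acyclic graph $G$. The optimal sets $E(c)$ are precisely the sets formed by the pairs reachable from the source together with the blocks of a lower set of $G$.

An *elementary change* adds or removes one block. For convex loss it has a simple meaning.

**Proposition 9.** *Suppose that the loss is convex.*

1. *Maximum flows in the $k-1$ separate levels of the network together form a maximum flow of the whole network.*
2. *The points can be partitioned into groups such that the points of a group have equal labels in every optimal relabeling, and every block is $A\times\{\ell\}$ for some group $A$ and level $\ell$.*

*Proof:* (1) Let $L$ and $L'$ be lower sets of points that have maximum weight for $w(\ell)$ and $w(\ell+1)$, respectively. Since $L\cap L'$ is a lower set, $L\setminus L'$ has nonnegative weight at level $\ell$. By convexity it also has nonnegative weight at level $\ell+1$, so $L\cup L'$ is optimal there. The optima of the levels can thus be chosen nested. They then form a cut of the whole network whose capacity is the sum of the $k-1$ flow values.

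(2) Extend each $f_i$ to $[1,k]$ by linear interpolation. Let $y$ be a real monotone vector, and let $\theta$ be uniform on $[0,1)$. The labels $\lfloor y_i+\theta\rfloor$ are monotone and have expected loss $\sum_if_i(y_i)$. So the real and the integer problem have the same minimum.

By linear programming duality there are multipliers $\mu_{ij}\ge0$ on the order arcs with the following property. A monotone $y$ is optimal exactly when $y_i=y_j$ for all arcs with $\mu_{ij}>0$, and $y$ minimizes
$$\sum_if_i(y_i)+\sum_{(i,j)}\mu_{ij}(y_i-y_j)$$
over $[1,k]^n$. This function is separable and convex, so the last condition says that each $y_i$ lies in a certain interval.

Add the reverse of every order arc with $\mu_{ij}>0$, and take the strongly connected components as groups. The optimal sets $E(c)$ are now described by the implications along the arcs of the correspondingly enlarged graph on pairs, together with some pairs being forced in or out. In this description two pairs imply each other exactly when they have the same level and the same group.

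Consider any nonempty family of sets described by implications and forced elements, and let $u$ belong to some member. The smallest member containing $u$ is the smallest member of the family together with everything implied by $u$. Hence two elements that each lie in some but not all members occur in the same members exactly when they imply each other. We apply this both to the residual graph and to the description just obtained. It follows that every block has the form $A\times\{\ell\}$. □

The multipliers need not be computed. The groups whose label varies can be read off from the blocks.

**Theorem 2.** *Let the loss be arbitrary, and let $M=k(n+m)$. After one maximum flow computation in the relabeling network and $O(M)$ further time, all optimal relabelings can be listed, each exactly once, with $O(1)$ worst-case delay and in space $O(M\log^3M)$. Consecutive relabelings differ by at most two elementary changes. The list runs from the pointwise smallest optimum to the pointwise largest. Furthermore:*

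1. *An explicit vector of labels can be maintained in time proportional to the number of labels that change.*
2. *For convex loss, $k-1$ maximum flows in networks of size $O(n+m)$ suffice. An elementary change raises or lowers the label of one group by one. With constant delay, the current label of any point can be read in constant time.*
3. *The bound of two elementary changes cannot be lowered, even for two attributes, two classes and absolute error.*

*Proof:* Apply Theorem 1 to $G$. Larger sets $E(c)$ correspond to smaller labels, which gives the endpoints of the list.

For (1), store with each block its distinct points and the number of pairs it has at each of them. Adding or removing the block changes their labels by these numbers. For fixed $i$, the levels $\ell$ with $(i,\ell)\in E(c)$ form a final segment. One step therefore cannot both add and remove pairs at the same point, so every label that is updated really changes.

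For (2), use Proposition 9, and keep one label per group and a pointer from each point to its group.

For (3), take the four points of $\{0,1\}^2$, each observed once in either class. Every monotone classification is optimal, and $G$ is the diamond of section III. □

Maximum flows with polynomially bounded integer capacities can be computed deterministically in time $M^{1+o(1)}$ [1]. Replacing the infinite capacities by a number larger than the sum of the finite ones gives the total time stated in the introduction. The first and last relabelings of the list are the endpoints of the intervals computed in [5].

## VI. Related Work

Feelders [5] treats relabeling as the convex cost closure problem of Hochbaum and Queyranne [9], and asks whether the generation of suboptimal candidates can be avoided. Stegeman and Feelders [19] compute the structure of all optimal relabelings, and study their enumeration, counting and sampling. The reduction in section V follows this line of work and that of Picard and Queyranne [13], [14], and we claim no novelty for it. Networks with one node for each point and label also appear in the work of Ishikawa [10], Chandrasekaran et al. [4] and Rademaker et al. [16]. Our contribution is Theorem 1, and the bounds it gives in Theorem 2.

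Pruesse and Ruskey [15] proved that the lower sets of any order on $s$ elements can be listed with two changes per step, in time $O(s)$ per set. Squire [18] obtained amortized time $O(\log s)$ without a constant bound on the changes. Habib et al. [7] obtained a delay proportional to the maximum number of lower covers, with two changes per step in a list that contains every lower set twice. Constant delay with at most two changes was known for forests, by Koda and Ruskey [11], and for interval orders, by Habib, Nourine and Steiner [8]. Cardinal et al. [3] give a recent summary.

The closest result is that of Brenner and Fink [2]. They settled the long-standing question whether the lower sets of an arbitrary order can be listed in constant time each, and their list has at most three changes per step. Theorem 1 lowers this to the optimal value two. We also know of no earlier constant-delay algorithm, for any order of listing, that starts from an arbitrary acyclic graph with linear preprocessing and nearly linear space. Brenner and Fink treat Gray codes for antichains as well, which we do not.

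Several of our tools are standard. Charging a recursive call to its descendants, and evening out the output with a queue, are general techniques described by Uno [20], [21]. Greedy chain partitions and reachability labels along chains come from [6], [12] and [17]. What we add is the implementation of the Pruesse–Ruskey recursion in Proposition 3, the incremental computation of the order in Proposition 4, and the space reduction in Propositions 6–8.

## VII. Conclusion

Once a maximum flow is known, linear preparation suffices to produce every further optimal monotone relabeling in constant worst-case time, with at most two elementary changes. The loss need not be convex. The delay and the number of changes are optimal. By [14], the same bounds hold for listing all minimum cuts between a source and a sink in any network.

The results are theoretical, and we have not tested an implementation. Algorithm 1 already achieves constant amortized time, and is the natural version to try in practice. Two questions remain open here: whether the factor $\log^3M$ in the space can be removed, and whether for convex loss the space can be made independent of $k$.
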